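# The exact range of strong consistency of the simulated Bayesian estimator for the Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohatsu-Higa, Vayatis and Yasuda estimate the drift of an Ornstein-Uhlenbeck process from $N$ observations by a posterior mean in which the transition density is replaced by a Gaussian kernel estimate, with bandwidth $h$, based on $n$ Euler-Maruyama paths of $m$ steps. Their theorem requires ergodicity and $n\gg N^5$. We study this estimator for one fixed sequence of simulated Brownian motions and $n$ at most polynomial in $N$. For an ergodic process, with $n,m\to\infty$ and $h\to0$, we find a necessary and sufficient condition for strong consistency. For $n\asymp N^{\alpha_1}$ and $h\asymp N^{-\alpha_2}$ it reads $\alpha_1\ge\min(2\alpha_2,\alpha_2+\frac12)$. Above this threshold we prove an almost sure rate. Below it, when $\alpha_1>\alpha_2$, we identify the wrong value to which the estimator converges. We also obtain almost sure rates for null recurrent and explosive processes, where one simulated path is enough for consistency (with $m\to\infty$ in the explosive case).

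## 1 Introduction

When a Markov model can be simulated but its transition density is unknown, one may insert a kernel estimate of that density into Bayes' formula. The user must then tune the number $n$ of simulations, the bandwidth $h$ and the number $m$ of time steps to the number $N$ of data.

Kohatsu-Higa et al. [10] give sufficient tuning conditions for general models. In [9] they verify them for the Ornstein-Uhlenbeck process (OU process)

$$dX_t=-\theta X_t\,dt+dW_t,$$

with $\theta$ in a compact subinterval of $(0,2)$. Their Theorem 3 takes $n\asymp N^{\alpha_1}$, $h\asymp N^{-\alpha_2}$ and $m\ge\sqrt N$, where $\alpha_2\ge\frac12$ and $\alpha_1$ exceeds $8\alpha_2+1$ by a model dependent constant. For the corresponding maximum likelihood estimator, Fermanian and Salanié [5] and Kristensen and Shin [11] give sufficient conditions for consistency and efficiency after small values of the estimated density are trimmed. The latter work allows nonstationary data. Nickl and Pötscher [12] treat simulated minimum distance estimators for independent data. To our knowledge, the tunings for which the untrimmed estimator is consistent have not been determined, nor has its behaviour for the other tunings.

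We address these questions for the estimator of [9], with $n$ at most polynomial in $N$.

For an ergodic process, with $n,m\to\infty$ and $h\to0$, Theorem 1 gives a necessary and sufficient condition for strong consistency. It allows $n$ to diverge arbitrarily slowly. When the condition fails, the estimator underestimates the mean reversion, and we compute its limit except in one extreme regime. The limit may be a spurious unit root.

Theorem 2 removes ergodicity. Theorem 3 gives an almost sure rate for all power tunings strictly inside the region of consistency. It contains the bound of [9] on the distance between the simulated and exact estimators. The bounds of [9] on the distance to the true value need an additional factor $\sqrt{\ln\ln N}$ (Remark 2), and Theorem 3 contains them in this corrected form.

The threshold comes from the gaps between extreme simulated points. The sensitivity of kernel likelihoods to tails and extreme spacings is known from likelihood cross-validation; see Schuster and Gregory [13], Hall [8] and Broniatowski et al. [3]. Here we determine how the resulting penalty depends on $\theta$. It acts as a constraint, and the posterior minimizes the Kullback-Leibler divergence, as in Berk [2], subject to that constraint.

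Section 2 contains the setting and the consistency theorems. Section 3 proves them and ends with the rate theorem. Auxiliary lemmas are collected in Section 4.

## 2 Framework and Consistency Theorems

### 2.1 Framework

Fix $\Delta>0$, any compact interval $\Theta=[\alpha,\beta]\subset\mathbf R$, and $\theta_0\in(\alpha,\beta)$. Set

$$a(\theta)=e^{-\theta\Delta},\qquad \sigma^2(\theta)=\int_0^\Delta e^{-2\theta s}ds,\qquad a_0=a(\theta_0),\qquad\sigma_0=\sigma(\theta_0).$$

We write $\varphi_s$ for the density of $N(0,s^2)$.

**(i). (Observation process)** The OU process sampled with step $\Delta$ satisfies $Y_i=a_0Y_{i-1}+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. $N(0,\sigma_0^2)$. The initial value $Y_0$ is independent of them and has any law.

**(ii). (Approximating process)** Let $W^1,W^2,\dots$ be independent Brownian motions, independent of the data. The same ones are used for all starting points, all $\theta$ and all $N$. The $k$-th Euler-Maruyama path started at $y$ ends at $a_m(\theta)y+\xi_k^m(\theta)$, where

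$$a_m(\theta)=\Big(1-\frac{\theta\Delta}m\Big)^m,\qquad \xi_k^m(\theta)=\sum_{j=0}^{m-1}\Big(1-\frac{\theta\Delta}m\Big)^{m-1-j}\big(W^k_{(j+1)\Delta/m}-W^k_{j\Delta/m}\big).$$

We abbreviate $\xi_k=\xi_k^m(\theta)$ and $\dot\xi_k=\partial_\theta\xi_k$. The variance of $\xi_k$ is $\sigma_m^2(\theta)$.

**(iii). (Approximated transition density)** Suppressing $\theta$ and $N$, put

$$g=\varphi_{\sigma_m(\theta)},\qquad \bar g=g*\varphi_h,\qquad \hat g(u)=\frac1n\sum_{k=1}^n\varphi_h(u-\xi_k).$$

The kernel estimate of the transition density from $y$ to $z$ is $\hat g(z-a_m(\theta)y)$.

**(iv). (Estimators)** The residuals are $u_i=Y_i-a_m(\theta)Y_{i-1}=\varepsilon_i+w_i$, with $w_i=(a_0-a_m(\theta))Y_{i-1}$. The simulated, averaged and exact log-likelihoods are

$$\hat\Lambda_N(\theta)=\sum_{i=1}^N\ln\hat g(u_i),\qquad \bar\Lambda_N(\theta)=\sum_{i=1}^N\ln\bar g(u_i),\qquad \Lambda_N(\theta)=\sum_{i=1}^N\ln\varphi_{\sigma(\theta)}(Y_i-a(\theta)Y_{i-1}).$$

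Let $\hat\Pi_N$ and $\Pi_N$ be the probability measures on $\Theta$ with densities proportional to $\pi(\theta)e^{\hat\Lambda_N(\theta)}$ and $\pi(\theta)e^{\Lambda_N(\theta)}$. Set $\hat E_N[f]=\int f\,d\hat\Pi_N$, $E_N[f]=\int f\,d\Pi_N$ and $\hat\theta_N=\int\theta\,d\hat\Pi_N$.

**Assumption (A)** is in force throughout.

**(1). (Prior)** $\pi$ is measurable and $0<\inf\pi\le\sup\pi<\infty$. It may depend on $Y_0$, so it can absorb the invariant density of $Y_0$ which appears in [9].

**(2). (Tuning)** The sequences $n,m,h$ are deterministic, with $n\ge1$, $\ln n=O(\ln N)$, $0<h<1$ and $m\ge m_0:=\lceil2\Delta\max(|\alpha|,|\beta|)\rceil$.

### 2.2 Consistency Theorems

The tuning enters through one number. Put $r_N=2$ if $nh\le1$, and otherwise

$$r_N=\min\left\{\frac{2\ln(1/h)}{\ln n},\ \frac{2\ln N}{\ln(Nn^2h^2)}\right\}\in(0,2).$$

For $\theta_0>0$, define

$$\rho(\theta)=\frac{\theta_0\sinh(\theta\Delta)}{\theta\,(\cosh(\theta\Delta)-a_0)},$$

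extended continuously to $\theta=0$. By Lemma 5, $\rho$ is even and strictly decreasing in $|\theta|$, and $\rho(\theta_0)=1$. Its maximum $\rho_{\max}>1$ on $\Theta$ is attained only at $\alpha^+=\max(\alpha,0)$. Define the continuous function $\vartheta:[0,2]\to[\alpha^+,\theta_0]$ by

$$\rho(\vartheta(r))=\min\{\max(r,1),\rho_{\max}\}.$$

Thus $\vartheta(r)=\theta_0$ exactly when $r\le1$.

**Theorem 1.** *(Ergodic case) Assume (A), $\theta_0>0$, $n\to\infty$, $m\to\infty$ and $h\to0$.*

*(i). If $\limsup r_N\le1$, then a.s. $\hat E_N[f]\to f(\theta_0)$ for all $f\in C(\Theta)$. If $\limsup r_N>1$, then $\liminf\hat\theta_N<\theta_0$ a.s.*

*(ii). If $\limsup r_N<2$ or $\rho_{\max}\le2$, then a.s., for all $f\in C(\Theta)$,*

$$\hat E_N[f]-f(\vartheta(r_N))\to0.$$

*Remark 1.* **(i).** Every tuning with $m\to\infty$ and $n^{-1/2}\le h\to0$ is strongly consistent, however slowly $n$ grows.

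**(ii).** Let $n\asymp N^{\alpha_1}$ and $h\asymp N^{-\alpha_2}$, with $\alpha_1,\alpha_2>0$. If $\alpha_1>\alpha_2$, then $r_N\to\min\{2\alpha_2/\alpha_1,\,2/(1+2\alpha_1-2\alpha_2)\}<2$. Otherwise $r_N\to2$. So strong consistency holds if and only if

$$\gamma:=\alpha_1-\alpha_2-\min(\alpha_2,\tfrac12)\ge0.\tag{1}$$

**(iii).** Take $\theta_0\Delta=\frac12$, $0\in\Theta$, $n=N$ and $h=N^{-3/4}$. The kernel estimate is uniformly consistent, by (3) below. However, $r_N=\frac43>\rho(0)\approx1.27$, so $\hat\theta_N\to0$ a.s.

**(iv).** If $r_N\to2$ and $\rho_{\max}>2$, we do not identify the limit. The proof shows that the limit points of $\hat\theta_N$ lie in $[-\vartheta(2),\vartheta(2)]$.

From now on, $\Xi$ denotes an a.s. finite random variable which does not depend on $N\ge3$.

**Theorem 2.** *(Non-ergodic cases) Assume (A) and let $f\in C^1(\Theta)$. The sequences $n,m,h$ may be constant.*

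*(i). If $\theta_0=0$, then a.s.*

$$|\hat E_N[f]-f(0)|\le\Xi\sqrt{\ln(2n)\ln\ln N/N}.$$

*(ii). Let $\theta_0<0$, and suppose that $\theta^{(m)}:=\frac m\Delta(1-e^{-\theta_0\Delta/m})$ lies in $\Theta$ for large $N$. Then a.s.*

$$|\hat E_N[f]-f(\theta^{(m)})|\le\Xi\sqrt{\ln N}\,e^{-|\theta_0|\Delta N}.$$

In (ii) we have $\theta^{(m)}<\theta_0$ and $\theta_0-\theta^{(m)}\sim\theta_0^2\Delta/(2m)$. Hence, in that setting, strong consistency is equivalent to $m\to\infty$.

## 3 The Ornstein-Uhlenbeck Process

Unless stated otherwise, inequalities hold a.s. for all large $N$, uniformly in $\theta$. The positive constants $c,C$ may depend on the sample point, but not on $N$, $\theta$ or $u$. We put $\ell=\ln n$.

### 3.1 The Kernel Estimate of the Euler-Maruyama Density

Assume in this subsection that $n\to\infty$. Let $G(J)=\int_Jg$, and define the signed measures

$$\nu_j(J)=\frac1n\sum_{k=1}^n(\dot\xi_k)^j\mathbf 1_{\{\xi_k\in J\}}-E\big[(\dot\xi_1)^j\mathbf 1_{\{\xi_1\in J\}}\big],\qquad j=0,1.$$

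Lemma 4 shows that, for all intervals $J$,

$$|\nu_j(J)|\le C\ell^{j/2}\big(\sqrt{G(J)\ell/n}+\ell/n\big).\tag{2}$$

For $u\in\mathbf R$, set

$$D(u)=\frac{\hat g(u)}{\bar g(u)}-1,\qquad d(u)=\min_{k\le n}|u-\xi_k|,\qquad x(u)=\frac{\ell}{nh\,g(u)},\qquad x_*=\min(x,1/h).$$

**Proposition 1.** *The following bounds hold for all $u$.*

*(i). $|D|\le C(\sqrt x+x)$.*

*(ii). $-C\sqrt{x_*}-C(1+u^2)x_*^2\le\ln(\hat g/\bar g)\le C\ln(1+\sqrt x)$.*

*(iii). If $|u|\le1/h$ and $\partial$ is $\partial_u$ or $\partial_\theta$, then*

$$|\partial D|\le C\ell(1+u^2)\frac{\sqrt x+x}h,\qquad|\partial\ln\hat g|\le C\ell(1+|u|)\frac{1+x}h.$$

*Proof.* (i). With $J_t=[u-t,u+t]$, we have $\hat g(u)-\bar g(u)=\int_0^\infty\nu_0(J_t)|\varphi_h'(t)|dt$. Also $\int_0^\infty G(J_t)|\varphi_h'(t)|dt=\bar g(u)$ and $\int_0^\infty|\varphi_h'|\le1/h$. By (2) and the Cauchy-Schwarz inequality,

$$|\hat g-\bar g|\le C\Big(\sqrt{\frac{\bar g\,\ell}{nh}}+\frac\ell{nh}\Big).\tag{3}$$

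Since $\bar g\ge cg$, this gives (i).

(ii). By (2), an interval with $G(J)\ge C_1\ell/n$ contains at least $\ell$ simulated points, if $C_1$ is large. An interval of length $t\le1$ which starts at $u$ and points towards the origin has mass at least $c_1tg(u)$. If $t=C_1hx/c_1\le1$, we use this interval. Otherwise we use $[-1,1]$. In both cases,

$$\text{at least }\ell\text{ of the }\xi_k\text{ lie within distance }C(1+|u|)hx_*\text{ of }u.\tag{4}$$

Choose $c_0\in(0,1)$ so that $x\le c_0$ implies $|D|\le\frac12$. For such $x$, the lower bound follows from (i). For $x>c_0$, (4) gives

$$\hat g\ge c\,x\,g\exp\big(-C(1+u^2)x_*^2\big).$$

The lower bound follows because $x_*\ge c_0$ and $\ln(\bar g/g)\le Cu^2$. The upper bound is a consequence of (i).

(iii). Up to sign, $\partial(\hat g-\bar g)=\int\varphi_h'(u-s)\nu_j(ds)$, with $j=0$ for $\partial_u$ and $j=1$ for $\partial_\theta$. Its absolute value is at most

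$$\int_0^\infty|\varphi_h''(t)|\big(|\nu_j([u-t,u))|+|\nu_j((u,u+t])|\big)dt.$$

For $|u|\le1/h$ we have $G(J_t)\le2tg(u)e^{Ct/h}$. By (2), the integral is therefore at most $C\sqrt\ell\,g(u)(\sqrt x+x)/h$. Together with (i) and $|\partial\ln\bar g|\le C(1+u^2)$, this bounds $\partial D$.

Next let $\omega_k=\varphi_h(u-\xi_k)/(n\hat g(u))$. These weights sum to one, and

$$\partial_u\ln\hat g=-h^{-2}\sum_k\omega_k(u-\xi_k),\qquad\partial_\theta\ln\hat g=h^{-2}\sum_k\omega_k(u-\xi_k)\dot\xi_k.\tag{5}$$

Comparison with the nearest point gives $(u-\xi_k)^2\le d(u)^2+2h^2\ln(1/\omega_k)$. The entropy of the weights is at most $\ell$, so $\sum_k\omega_k(u-\xi_k)^2\le d(u)^2+2h^2\ell$. We conclude by (4) and the bound $\max_{k\le n}|\dot\xi_k|\le C\sqrt\ell$ of Lemma 3. □

The cost of the gaps will be measured by

$$B_N(r)=\frac{\min(n,N^{1/r})^{2-r}}{(nh)^2},\qquad0<r\le2.$$

Put $q=\min(n,N)$, so that $q\to\infty$ and $\ell\le C\ln q$. Directly from the definition,

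$$B_N(r)\ge q^{(r'-r)/2}B_N(r')\qquad(0<r<r'\le2).\tag{6}$$

Moreover $B_N(r_N)\ge1$, with equality when $r_N<2$.

**Proposition 2.** *(Upper bound for the penalty) Let $0<r<s\le2$. On any set of parameters, possibly depending on $N$, on which*

$$\sum_{i=1}^N(1+u_i^2)g(u_i)^{-s}\le CN,\tag{7}$$

*we have $(\hat\Lambda_N-\bar\Lambda_N)/N\ge-C\big(B_N(r)+B_N(r)^{1/4}\big)$.*

*Proof.* Let $F=N^{-1}\sum_i(1+u_i^2)x_*(u_i)^2$. From $x_*^2\le h^{-2}(hx)^s$ we get $F\le C\ell^2h^{-2}n^{-s}$. Since $2/s\ge1$, (7) also gives $\sum_i(1+u_i^2)g(u_i)^{-2}\le(CN)^{2/s}$, and so $F\le C\ell^2(nh)^{-2}N^{2/s-1}$.

Thus $F\le C\ell^2B_N(s)\le B_N(r)$, by (6). By Jensen's inequality the average of $\sqrt{x_*(u_i)}$ is at most $F^{1/4}$. Now apply Proposition 1 (ii). □

### 3.2 Strong Consistency in the Ergodic Case

We work under the hypotheses of Theorem 1. The law of $(Y_i)_{i\ge1}$ is absolutely continuous with respect to the stationary law, so almost sure limit theorems for the stationary chain apply. Also $\max_{i\le N}|Y_i|\le C\sqrt{\ln N}$.

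By Lemma 5, the stationary variance of $Y_1-a(\theta)Y_0$ is $\sigma^2(\theta)/\rho(\theta)$. Set

$$L(\theta)=-\frac12\ln(2\pi\sigma^2(\theta))-\frac1{2\rho(\theta)}.$$

Both $\Lambda_N/N$ and $\bar\Lambda_N/N$ are affine in the empirical second moments of $(Y_{i-1},Y_i)$, with coefficients smooth in $\theta$. The ergodic theorem and Lemma 3 give

$$\Lambda_N/N\to L\ \text{ in }C^2(\Theta),\qquad\|\bar\Lambda_N-\Lambda_N\|_{C^1(\Theta)}\le CN(m^{-1}+h^2).\tag{8}$$

Level sets of $\rho$ are understood as subsets of $\Theta$.

**Lemma 1.** *Outside one null set, (7) holds on $K$ for every $s>0$ and every compact $K\subset\{\rho>s\}$.*

*Proof.* Take a rational $s'\in(s,\min_K\rho)$. The $i$-th summand is at most $C\exp(\frac{s'}2\langle z,(Y_{i-1},Y_i)\rangle^2)$, where $z=(-a_m(\theta),1)/\sigma_m(\theta)$. For large $m$ and $\theta\in K$, these vectors lie in a fixed compact subset of the open ellipse on which the stationary variance of $\langle z,(Y_0,Y_1)\rangle$ is less than $1/s'$.

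That subset is contained in the convex hull of finitely many rational points of the ellipse. By convexity in $z$, the exponential is bounded by the sum of its values at these points. Each of them is integrable under the stationary law, and the ergodic theorem applies. □

**Proposition 3.** *(Lower bound for the penalty) Outside one null set, for every $r\in(0,2]$ and every compact $K\subset\{\rho<r\}$,*

$$\hat\Lambda_N/N\le\ln(1/h)-B_N(r)\quad\text{on }K.$$

*Proof.* By monotonicity of $B_N$, it suffices to treat rational $r$ and $K=\{\rho\le r'\}$ with rational $r'<r$. Fix these and $s\in(r',r)$. We condition on the simulations.

*Step 1: a set of gaps.* Put $p=\min(n,N^{1/r})\ge\sqrt q$ and $t=\sigma_m(\theta)\sqrt{2\ln p}$. Then $G([t,\infty))\le1/p$. By (2), the number of simulated points in $[t,\infty)$ is at most $H=C\ell n/p$, and we may assume $H\ge1$. Hence

$$\Gamma_\theta=\{u\in[t+1,t+2]:d(u)\ge1/(4H)\}$$

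has Lebesgue measure at least $\frac12$.

*Step 2: many residuals fall in the gaps.* Let $j=\lceil\ln^2N\rceil$. For $j\le i\le N$, set

$$\tilde u_i=\varepsilon_i+(a_0-a_m(\theta))\sum_{l=1}^{j-1}a_0^{l-1}\varepsilon_{i-l}.$$

Then $|u_i-\tilde u_i|\le Ca_0^{j}|Y_{i-j}|=o(1/H)$. Within each residue class modulo $j$, the $\tilde u_i$ are i.i.d. centred Gaussian variables. Their variance tends to $\sigma^2(\theta)/\rho(\theta)$ uniformly, so their density on $[t+1,t+2]$ is $p^{-\rho(\theta)+o(1)}$. Therefore $P(\tilde u_i\in\Gamma_\theta)\ge p^{-s}$ for $\theta\in K$ and large $N$.

Apply Chernoff's bound in each class. The probability that fewer than $Np^{-s}/4$ of the $\tilde u_i$ lie in $\Gamma_\theta$ is at most

$$j\exp\big(-Np^{-s}/(16j)\big)\le j\exp\big(-N^{1-s/r}/(16j)\big).$$

This remains summable after a union bound over an $(nN)^{-2}$-net of $K$, so the Borel-Cantelli lemma applies. Moving $\theta$ to the net changes each $u_i$ and $\xi_k$ by at most $C\sqrt{\ln N}(nN)^{-2}=o(1/H)$. Thus, for all $\theta\in K$, at least $Np^{-s}/4$ residuals satisfy $d(u_i)\ge1/(8H)$.

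*Step 3.* Since $\hat g\le h^{-1}\exp(-d^2/(2h^2))$, we obtain

$$\frac{\hat\Lambda_N}N\le\ln\frac1h-\frac{c\,p^{2-s}}{(\ell nh)^2}=\ln\frac1h-\frac{c\,p^{r-s}}{\ell^2}B_N(r).$$

Finally, $p^{r-s}/\ell^2\to\infty$. □

*Proof of Theorem 1.* Fix a sample point outside the null sets above. It is enough to work along a subsequence on which $r_N\to r_*\in[0,2]$. We use the inequality

$$\hat\Pi_N(K)\le\frac C{|K'|}\exp\Big(\sup_K\hat\Lambda_N-\inf_{K'}\hat\Lambda_N\Big),\tag{9}$$

valid for any interval $K'\subset\Theta$ of length $|K'|>0$.

*Step 1: the constraint.* Put $r^\circ=\min(r_*,\rho_{\max})$. Let $K$ be a nonempty compact subset of $\{\rho<r^\circ\}$. Choose $\max_K\rho<r<r'<r^\circ$ and a compact interval $K'\subset\{\rho>r'\}$ of positive length.

By (6), $B_N(r')\ge q^c$ and $B_N(r)\ge q^cB_N(r')$. Also $\ln(1/h)=\ell+\frac12\ln B_N(2)\le B_N(r')$. Lemma 1, Propositions 2 and 3, and (8) now give

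$$N^{-1}\Big(\sup_K\hat\Lambda_N-\inf_{K'}\hat\Lambda_N\Big)\le-B_N(r)+CB_N(r')\to-\infty.$$

By (9), $\hat\Pi_N(K)\le e^{-N}$. So every weak limit of $\hat\Pi_N$ is supported on $\{\rho\ge r^\circ\}$.

If $r_*>1$, this set lies in $[-\vartheta(r_*),\vartheta(r_*)]$, and $\vartheta(r_*)<\theta_0$. This proves the second statement of (i). If $r_*\ge\rho_{\max}$, the set is $\{\alpha^+\}=\{\vartheta(r_*)\}$, which proves (ii) along such subsequences.

*Step 2: the constrained maximum.* It remains to treat $r_*<\min(2,\rho_{\max})$. By (6), $(nh)^{-2}=B_N(2)\le q^{-c}$, so $\ell/(nh)\to0$. Take $0<s<\min(\frac12,\min_\Theta\rho)$. Since $\ln(1+\sqrt x)\le Cx^s$, Proposition 1 (ii), Lemma 1 and (8) yield

$$\hat\Lambda_N/N\le L+o(1)\quad\text{on }\Theta.$$

For $r\in(r_*,2)$ we have $B_N(r)\to0$. Hence Proposition 2 yields

$$\hat\Lambda_N/N\ge L-o(1)\quad\text{on compact subsets of }\{\rho>r_*\}.$$

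By Lemma 5, $\vartheta=\vartheta(r_*)$ is the unique maximizer of $L$ on $\{\rho\ge r_*\}$. Given $\delta>0$, there is therefore $\eta>0$ such that

$$\{\theta\in\Theta:|\theta-\vartheta|\ge\delta,\ L(\theta)\ge L(\vartheta)-3\eta\}$$

is a compact subset of $\{\rho<r_*\}$. By Step 1, its posterior mass is at most $e^{-N}$.

Since $\vartheta>\alpha^+$, there is a compact interval $K'$ just to the left of $\vartheta$ on which $\rho>r_*$ and $L\ge L(\vartheta)-\eta$. By (9), the set $\{L\le L(\vartheta)-3\eta\}$ has posterior mass at most $e^{-\eta N}$. Altogether,

$$\hat\Pi_N(|\theta-\vartheta(r_*)|\ge\delta)\le e^{-cN}.\tag{10}$$

This completes the proof of (i) and (ii). □

### 3.3 The Null Recurrent and Explosive Cases

Set $S_N=\sum_{i=1}^NY_{i-1}^2$ and $M_N=\sum_{i=1}^N\varepsilon_iY_{i-1}$. If $\theta_0=0$, then

$$\max_{i\le N}Y_i^2\le CN\ln\ln N,\qquad|M_N|\le CN\ln\ln N,\qquad S_N\ge\frac{cN^2}{\ln\ln N}.\tag{11}$$

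The first bound is the law of the iterated logarithm. The second follows from $2M_N=Y_N^2-Y_0^2-\sum\varepsilon_i^2$. The third follows from the result of Donsker and Varadhan [4] that $\liminf_{T\to\infty}T^{-2}\ln\ln T\int_0^TW_t^2dt=\frac18$ a.s., because the oscillation of $W$ on each of the first $N$ sampling intervals is $O(\sqrt{\ln N})$.

*Proof of Theorem 2.* In both cases $a_m(\theta^{(m)})=a_0$, where $\theta^{(m)}=0$ if $\theta_0=0$. By Lemma 3, $|\xi_k|+|\dot\xi_k|\le CR$ for $k\le n$, with $R=\sqrt{\ln(2n)}$. The identities (5) hold for every $n$ and $h$, and give

$$h^2\hat\Lambda_N'(\theta)=\sum_i\sum_k\omega_k(u_i)\,(u_i-\xi_k)\big(a_m'(\theta)Y_{i-1}+\dot\xi_k\big).$$

We expand the product and use $\sum|\varepsilon_i|\le CN$. This shows that

$$\big|h^2\hat\Lambda_N'-a_m'(a_0-a_m)S_N\big|\le CT_N,\qquad T_N=|M_N|+R\sum_i|Y_{i-1}|+NR^2.$$

As $a_m'\le-c$, it follows that

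$$\operatorname{sgn}(\theta-\theta^{(m)})\,h^2\hat\Lambda_N'(\theta)\le-cS_N|\theta-\theta^{(m)}|+CT_N.$$

By Lemma 6,

$$\int|\theta-\theta^{(m)}|\,d\hat\Pi_N\le C\big(T_N/S_N+S_N^{-1/2}\big).$$

If $\theta_0=0$, the Cauchy-Schwarz inequality gives $T_N\le CR\sqrt{NS_N}+NR^2$, and (i) follows from (11).

If $\theta_0<0$, then $a_0>1$ and $a_0^{-i}Y_i\to Y_0+\sum_{j\ge1}a_0^{-j}\varepsilon_j$. This limit has a density, so it is a.s. nonzero. Thus $S_N\ge ca_0^{2N}$ and $\sum|Y_{i-1}|\le Ca_0^N$. Since $R+\max_{i\le N}|\varepsilon_i|\le C\sqrt{\ln N}$, we get $T_N\le C\sqrt{\ln N}\,a_0^N$, and (ii) follows. □

### 3.4 Parameter Tuning and the Rate of Convergence

In this subsection we add the following hypothesis.

**(T).** $\theta_0\ge0$, $n\asymp N^{\alpha_1}$ and $h\asymp N^{-\alpha_2}$, where $\alpha_1,\alpha_2>0$ and the number $\gamma$ in (1) is positive. If $\theta_0>0$, then $m\to\infty$.

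In particular, $\alpha_1>\alpha_2$ and $\lim r_N<1$. Fix a small $\delta>0$. Put $\lambda=N/(nh)$ and

$$\begin{aligned}&\tau=1,&&U=[\theta_0-\delta,\theta_0+\delta],&&\text{if }\theta_0>0,\\&\tau=\sqrt N,&&U=\{|\theta|\le N^{-1/2}(\ln N)^{1/4}\},&&\text{if }\theta_0=0.\end{aligned}$$

**Lemma 2.** $\hat\Pi_N(\Theta\setminus U)\le e^{-cN}$.

*Proof.* For $\theta_0>0$ this is (10). Let $\theta_0=0$, and note that $a_m(0)=1$ and $\sigma_m^2(0)=\Delta=\sigma_0^2$ for all $m$.

On $K'=[-1/N,1/N]$ we have $\max_i|w_i|\to0$ and $\sigma_m^2(\theta)\to\sigma_0^2$. By the strong law of large numbers, (7) holds there for each $s<1$. Proposition 2, with $\lim r_N<r<s<1$, gives $\hat\Lambda_N\ge\bar\Lambda_N-CN\ge-CN$ on $K'$.

By (3), $\hat g\le C\bar g+C\ell/(nh)$, and so $\ln\hat g(u)\le C-c\min(u^2,\ln N)$. For $\theta\notin U$, we have $|1-a_m(\theta)|\ge cN^{-1/2}(\ln N)^{1/4}$. Using the first bound in (11), we get

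$$\min(u_i^2,\ln N)\ge\tfrac12\min(w_i^2,\ln N)-\varepsilon_i^2\ge c\frac{\sqrt{\ln N}}NY_{i-1}^2-\varepsilon_i^2.$$

By the last bound in (11), $\hat\Lambda_N/N\le C-c\sqrt{\ln N}/\ln\ln N$ outside $U$. Apply (9). □

The next decomposition is in the spirit of the $U$-statistic expansions used for common simulation draws; see Armstrong et al. [1]. The letter $\kappa$ denotes deterministic constants independent of $\delta$.

**Proposition 4.** *On $U$ we have $\hat\Lambda_N=\bar\Lambda_N+A+V$, where*

$$|A'|\le N^{\kappa\delta}\frac{N\tau}{\sqrt n},\qquad|V|\le1+N^{\kappa\delta}\lambda^2,\qquad|V'|\le\frac\tau h(1+N^{\kappa\delta}\lambda).$$

*Proof.* Write $X\preceq X'$ if $|X|\le N^{\kappa\delta}X'$ for large $N$, uniformly on $U$.

Eventually $\max_{i\le N}|Y_i|\le y_N$, where $y_N=\kappa\sqrt{\ln N}$ if $\theta_0>0$ and $y_N=\kappa\sqrt{N\ln\ln N}$ if $\theta_0=0$. We have $y_N\preceq\tau$, and $|Y_{i-1}|\le y_N$ implies $|w_i|\le\kappa\delta\sqrt{\ln N}$ on $U$. Eventually also $\max_{i\le N}|\varepsilon_i|\le(\sqrt2\sigma_0+\delta)\sqrt{\ln N}$. So all residuals lie in $[-t_N,t_N]$, where $t_N=(\sqrt2\sigma_0+\kappa\delta)\sqrt{\ln N}$.

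Let $\chi$ be a deterministic smooth cutoff which equals one on this interval, vanishes outside $[-t_N-1,t_N+1]$, and has derivatives bounded uniformly in $N$. Put $g_0=\varphi_{\sigma_0}$. On $U$ we have $|\sigma_m^2(\theta)-\sigma_0^2|+h^2\le\kappa\delta$. Hence, on the support of $\chi$, all ratios between $g(u)$, $\bar g(u)$ and $g_0(u-w_i)$ are $\preceq1$, and $1/g(u)\preceq N$. The strong law gives

$$\sum_ig_0(\varepsilon_i)^{-1}\le\Big(\sum_ig_0(\varepsilon_i)^{-1/(1+\delta)}\Big)^{1+\delta}\preceq N.$$

Consequently,

$$\sup_{\operatorname{supp}\chi}x\preceq\lambda,\qquad\sum_ix(u_i)\preceq\lambda,\qquad\int_{\operatorname{supp}\chi}x(u)g_0(u-w_i)du\preceq\frac\lambda N.\tag{12}$$

*Step 1: the nonlinear part.* Let $Q=\ln(1+D)-D$, and let $c_0$ be as in Proposition 1. For $x\le c_0$ we use $|Q|\le D^2$ and $\partial Q=-D\,\partial D/(1+D)$. For $x>c_0$ we bound $\ln(\hat g/\bar g)$, $D$ and their derivatives separately. In both cases Proposition 1 gives, on the support of $\chi$,

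$$Q\preceq x+x^2,\qquad\partial Q\preceq x/h.$$

The total derivative in $\theta$ at $u_i$ is $\partial_\theta-a_m'Y_{i-1}\partial_u$. By (12), $V_1=\sum_iQ(u_i)$ therefore satisfies $V_1\preceq\lambda+\lambda^2$ and $V_1'\preceq\tau\lambda/h$.

*Step 2: the martingale part.* Set

$$A=\sum_i\int(\chi D)(u)g_0(u-w_i)du,\qquad V_2=\sum_i(\chi D)(u_i)-A.$$

Then $\hat\Lambda_N=\bar\Lambda_N+A+V_1+V_2$. Given the simulations, and for fixed $\theta$, both $V_2$ and $V_2'$ are sums of martingale differences. We multiply the $i$-th difference by $\mathbf 1_{\{|Y_{i-1}|\le y_N\}}$, which eventually changes nothing.

By Proposition 1 and the first and third bounds in (12), the differences of $V_2$ are then $\preceq\sqrt\lambda+\lambda$, and their conditional variances have sum $\preceq\lambda+\lambda^2$. These bounds do not depend on the data. The same bounds hold for $hV_2'/\tau$.

Freedman's inequality [7] states that a martingale started at zero, with increments at most $b$ in absolute value and predictable variation at most $b^2$, exceeds $tb$ in absolute value with probability at most $2\exp(-t^2/(2+2t))$. We take $t=N^\delta$ and use the Borel-Cantelli lemma. On any deterministic net of polynomial size,

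$$V_2\preceq\sqrt\lambda+\lambda,\qquad V_2'\preceq\tau h^{-1}(\sqrt\lambda+\lambda).$$

By Lemma 3 and $1/\bar g\preceq N$ on the support of $\chi$, the derivatives $V_2'$ and $V_2''$ are bounded by a fixed power of $N$. A sufficiently fine polynomial net thus extends both estimates to $U$.

The stated bounds on $V=V_1+V_2$ follow from $z\le1+z^2$ and $z\le1+z^4$, applied to $z=N^{\kappa\delta}\sqrt\lambda$.

*Step 3: the smooth part.* Put $\psi_i(\theta,u)=\chi(u)g_0(u-w_i)/\bar g(u)$ and $\Psi_i=\psi_i*\varphi_h$. Then $A=\sum_i\int\Psi_i\,d\nu_0$, and

$$A'=\sum_i\Big(\int\partial_\theta\Psi_i\,d\nu_0+\int\partial_u\Psi_i\,d\nu_1\Big).$$

Differentiating the Gaussian ratio gives $\|\partial_u\partial_\theta\psi_i\|_{L^1}+\|\partial_u^2\psi_i\|_{L^1}\preceq\tau$. Convolution does not increase these norms. By (2), $\sup_J|\nu_j(J)|\preceq n^{-1/2}$. Integration by parts now gives $A'\preceq N\tau/\sqrt n$. □

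**Theorem 3.** *Assume (A) and (T). Let $f\in C^1(\Theta)$ and $\eta>0$.*

*(i). If $\theta_0>0$, put $e_N=m^{-1}+h^2+N^{-\gamma+\eta}$. Then a.s.*

$$|\hat E_N[f]-E_N[f]|\le\Xi\Big(\frac1{\sqrt N}+e_N\Big),\qquad|\hat E_N[f]-f(\theta_0)|\le\Xi\Big(\sqrt{\frac{\ln\ln N}N}+e_N\Big).$$

*(ii). If $\theta_0=0$, then a.s., for any sequence $m\ge m_0$,*

$$|\hat E_N[f]-f(0)|\le\Xi\,N^{-\frac12-\min(\frac12,\frac{\alpha_1}2,\gamma)+\eta}.$$

*Proof.* By Lemma 2 we may condition $\hat\Pi_N$ on $U$. We apply Lemma 6 in one of two ways. If $\alpha_2\le\frac12$, we include $V$ in the differentiable part and use the bound on $V'$. In this case $1/(Nh)\le CN^{-1/2}$ and $\lambda/(Nh)\asymp N^{-\gamma}$. If $\alpha_2>\frac12$, we treat $V$ as a bounded perturbation, and $\lambda/\sqrt N\asymp N^{-\gamma}$.

Suppose that $\operatorname{sgn}(\theta-\bar\theta)\bar\Lambda_N'(\theta)\le-I(|\theta-\bar\theta|-b)$ on $U$, for some $\bar\theta\in U$, $I>0$ and $b\ge0$. In both cases, Lemma 6 and Proposition 4 give

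$$\int|\theta-\bar\theta|\,d\hat\Pi_N\le b+\frac C\tau\Big(1+\frac{N\tau^2}I\Big)\Big(N^{-1/2}+N^{\kappa\delta}\big(n^{-1/2}+N^{-\gamma}\big)\Big).\tag{13}$$

(i). By (8) and Lemma 5, for small $\delta$ we have $\Lambda_N''\le-cN$ on $U$, and $\Lambda_N'$ has a zero $\tilde\theta_N\in U$. Also $\Pi_N(\Theta\setminus U)\le e^{-cN}$. Lemma 6 gives

$$\int|\theta-\tilde\theta_N|\,d\Pi_N\le CN^{-1/2}.\tag{14}$$

By (8), inequality (13) applies with $\bar\theta=\tilde\theta_N$, $I=cN$ and $b=C(m^{-1}+h^2)$. From (1), $n^{-1}\le CN^{-\gamma}(h^2+N^{-1/2})$, and so

$$N^{\kappa\delta}n^{-1/2}\le C\big(N^{2\kappa\delta-\gamma}+h^2+N^{-1/2}\big).$$

For small $\delta$ we obtain $\int|\theta-\tilde\theta_N|\,d\hat\Pi_N\le C(N^{-1/2}+e_N)$. With (14), this proves the first bound.

Next, $|\tilde\theta_N-\theta_0|\asymp|\Lambda_N'(\theta_0)|/N$. Under the stationary law, $\Lambda_N'(\theta_0)$ is a sum of stationary ergodic martingale differences with finite positive variance. Such sums obey the law of the iterated logarithm (Stout [14]). Hence

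$$0<\limsup_N\sqrt{N/\ln\ln N}\;|\tilde\theta_N-\theta_0|<\infty\quad\text{a.s.},\tag{15}$$

and the second bound follows.

(ii). With $s^2=\sigma_m^2(\theta)+h^2$,

$$\bar\Lambda_N'=\frac{a_m'}{s^2}\big(M_N+(1-a_m)S_N\big)+\frac{(s^2)'}{2s^4}\Big(\sum_iu_i^2-Ns^2\Big).$$

The last term is $O(N+\theta^2S_N)$, and $U$ shrinks to $\{0\}$. So $\operatorname{sgn}(\theta)\bar\Lambda_N'\le-cS_N|\theta|+C(|M_N|+N)$ on $U$. By (11), inequality (13) applies with $\bar\theta=0$, $I=cN^2/\ln\ln N$ and $b=C(\ln\ln N)^2/N$. Taking $\delta$ small proves (ii). □

*Remark 2.* **(i).** The hypotheses of [9, Theorem 3] imply $\gamma>4$, so $e_N=O(N^{-1/2})$ for small $\eta$. The same order is reached with $m\ge\sqrt N$, $\alpha_2=\frac14$ and any $\alpha_1>1$. At the unit root, either tuning gives the rate $N^{-1+\eta}$.

**(ii).** In [9], the errors $|E_N[f]-f(\theta_0)|$ and $|\hat E_N[f]-f(\theta_0)|$ are stated to be at most $\Xi/\sqrt N$ a.s. If $f'(\theta_0)\ne0$, then (14), (15) and the first bound of Theorem 3 (i) exclude this for $\Xi$ independent of $N$. The factor $\sqrt{\ln\ln N}$ is necessary.

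**(iii).** The exponent $\gamma$ vanishes exactly on the boundary of the consistency region. We do not prove a matching lower bound for the term $N^{-\gamma+\eta}$.

## 4 Appendix

### 4.1 Uniform Estimates for the Simulated Paths

The index $m=\infty$ refers to the exact quantities, with $\xi_k^\infty(\theta)=\int_0^\Delta e^{-\theta(\Delta-s)}dW_s^k$. Define the i.i.d. variables

$$Z_k=\|\xi_k^\infty\|_{C^2(\Theta)}+\sup_{m_0\le m<\infty}\sqrt m\,\|\xi_k^m-\xi_k^\infty\|_{C^2(\Theta)}.$$

Then $\|\xi_k^m\|_{C^2(\Theta)}\le Z_k$ for all $m\ge m_0$.

**Lemma 3.** *For $m\ge m_0$ we have $\|a_m-a\|_{C^2}+\|\sigma_m^2-\sigma^2\|_{C^2}\le C/m$, $a_m'\le-c$ and $\sigma_m^2\ge c$, with deterministic constants. Moreover $E[e^{cZ_1^2}]<\infty$ for some $c>0$. Hence a.s. $\max_{k\le n}Z_k\le C\sqrt{\ln(2n)}$ for all $n$.*

*Proof.* For complex $\theta$ in a bounded set and $0\le l\le m$,

$$|(1-\theta\Delta/m)^l-e^{-\theta\Delta l/m}|\le Cl/m^2.$$

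By Cauchy's estimates the same holds for each derivative in $\theta$. So $a_m-a$, and the difference of the integrands defining $\xi_k^m$ and $\xi_k^\infty$, are $O(1/m)$ together with each derivative. This proves the first bound. The next two follow from $|\theta\Delta/m|\le\frac12$.

The Sobolev inequality on $\Theta$ and Gaussian moments give $E\|\xi_1^m-\xi_1^\infty\|_{C^2}^4\le Cm^{-4}$. Multiplying by $m^2$ and summing shows that $Z_1<\infty$ a.s. An a.s. finite measurable seminorm of a centred Gaussian vector has a square exponential moment (Fernique [6]). The last assertion follows from the Borel-Cantelli lemma. □

**Lemma 4.** *There is a deterministic $C$ such that a.s., for all large $n$, inequality (2) holds for $j=0,1$, all $m\ge m_0$, all $\theta\in\Theta$ and all intervals $J$.*

*Proof.* Choose $b=C_0\sqrt\ell$ with $P(Z_1>b)\le n^{-4}$ for large $n$. Eventually $Z_k\le b$ for all $k\le n$. We may thus use the truncated variables $(\dot\xi_k)^j\mathbf 1_{\{\xi_k\in J,\,Z_k\le b\}}$, since truncation changes expectations by $O(n^{-2})$. We may also assume $J\subset[-b,b]$.

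These variables are bounded by $b^j$ and have variance at most $b^{2j}G(J)$. By Bernstein's inequality, (2) fails for them with probability at most $n^{-12}$ for each fixed $(m,\theta,J)$, if $C$ is large.

Consider the grid formed by $m\in\{m_0,\dots,n^4,\infty\}$, an $n^{-2}$-net of $\Theta$, and the intervals with endpoints in $n^{-1}\mathbf Z\cap[-b-1,b+1]$. It has $O(n^8\ell)$ elements. By the Borel-Cantelli lemma, (2) eventually holds on the whole grid.

Round an arbitrary $(m,\theta,J)$ to the grid, replacing $m>n^4$ by $\infty$. On $\{Z_k\le b\}$, this changes $\xi_k$ and $\dot\xi_k$ by at most $2bn^{-2}\le1/n$. The truncated variable then changes by at most

$$n^{-1}+b^j\mathbf 1_{\{\xi_k^\circ\in J_1\cup J_2\}},$$

where $\xi_k^\circ$ is the value at the grid point and $J_1,J_2$ are grid intervals of length $4/n$. The mean of this bound is $O(b^j/n)$, and its empirical mean is $O(b^j\ell/n)$ by the grid estimate for $\nu_0$. Since $G(J)$ changes by $O(1/n)$, (2) follows. □

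### 4.2 Study of the Functions $\rho$ and $L$

**Lemma 5.** *Let $\theta_0>0$.*

*(i). The stationary variance of $Y_1-a(\theta)Y_0$ is $\sigma^2(\theta)/\rho(\theta)$. The function $\rho$ is even and strictly decreasing in $|\theta|$, and $\rho(\theta_0)=1$.*

*(ii). $L$ is strictly increasing on $(-\infty,\theta_0]$. Its unique maximum is at $\theta_0$, and $L''(\theta_0)<0$.*

*Proof.* Put $y=\theta\Delta$. The variance in question is

$$\sigma_0^2+\frac{(a-a_0)^2}{2\theta_0}=\frac{a(\cosh y-a_0)}{\theta_0},$$

while $\sigma^2=a\sinh(y)/\theta$. Furthermore $\theta_0\Delta/\rho=y\coth y-a_0y/\sinh y$, which is even and strictly increasing in $|y|$. This proves (i).

With $z=\sigma^2(\theta)/\sigma_0^2$,

$$L(\theta_0)-L(\theta)=\frac12\Big(\ln z+\frac1z-1\Big)+\frac{(1-a_0/a(\theta))^2}{4\theta_0\int_0^\Delta e^{2\theta s}ds}.$$

Both terms are nonnegative, and both are strictly decreasing for $\theta\le\theta_0$. The second vanishes only at $\theta_0$, where its second derivative is positive. This proves (ii). □

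### 4.3 A Laplace Type Bound

**Lemma 6.** *Let $U\subset\Theta$ be a compact interval of positive length, $\bar\theta\in U$, $I>0$ and $b,v\ge0$. Suppose that $\Lambda\in C^1(U)$ satisfies*

$$\operatorname{sgn}(\theta-\bar\theta)\Lambda'(\theta)\le-I(|\theta-\bar\theta|-b),$$

*and that $V$ is measurable with $|V|\le v$. Then the probability measure $\Pi$ on $U$ with density proportional to $\pi e^{\Lambda+V}$ satisfies*

$$\int|\theta-\bar\theta|\,d\Pi\le b+C\sqrt{(1+v)/I},$$

*where $C$ depends only on $\sup\pi/\inf\pi$.*

*Proof.* Condition on $t=\theta-\bar\theta-b>0$, if this event has positive mass. If the factor $\pi e^V$ is omitted, the density of $t$ on $(0,\infty)$ is $e^{-It^2/2}$ times a nonincreasing function. Then $t$ is stochastically smaller than the absolute value of a $N(0,1/I)$ variable.

Restoring the factor, the conditional probability of $\{t>s\}$ is at most $\min(1,Ce^{2v-Is^2/2})$. Its integral over $s>0$ is at most $C\sqrt{(1+v)/I}$. The same argument applies to the left of $\bar\theta-b$. □

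## References

1. T. Armstrong, A.R. Gallant, H. Hong, H. Li, *The asymptotic distribution of estimators with overlapping simulation draws*, working paper, 2015.
2. R.H. Berk, *Limiting behavior of posterior distributions when the model is incorrect*, Ann. Math. Statist., 37, pp.51–58, 1966.
3. M. Broniatowski, P. Deheuvels, L. Devroye, *On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate*, Ann. Statist., 17, no. 3, pp.1070–1086, 1989.
4. M.D. Donsker, S.R.S. Varadhan, *On laws of the iterated logarithm for local times*, Comm. Pure Appl. Math., 30, pp.707–753, 1977.
5. J.-D. Fermanian, B. Salanié, *A nonparametric simulated maximum likelihood estimation method*, Econometric Theory, 20, no. 4, pp.701–734, 2004.
6. X. Fernique, *Intégrabilité des vecteurs gaussiens*, C. R. Acad. Sci. Paris Sér. A, 270, pp.1698–1699, 1970.
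7. D.A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3, pp.100–118, 1975.
8. P. Hall, *On Kullback-Leibler loss and density estimation*, Ann. Statist., 15, no. 4, pp.1491–1519, 1987.
9. A. Kohatsu-Higa, N. Vayatis, K. Yasuda, *Strong consistency of the Bayesian estimator for the Ornstein-Uhlenbeck process*, in Inspired by Finance, Springer, 2014.
10. A. Kohatsu-Higa, N. Vayatis, K. Yasuda, *Tuning of a Bayesian estimator under discrete time observations and unknown transition density*, Theory Stoch. Process., 23(39), no. 1, pp.18–52, 2018.
11. D. Kristensen, Y. Shin, *Estimation of dynamic models with nonparametric simulated maximum likelihood*, J. Econometrics, 167, no. 1, pp.76–94, 2012.
12. R. Nickl, B.M. Pötscher, *Efficient simulation-based minimum distance estimation and indirect inference*, arXiv:0908.0433.
13. E.F. Schuster, G.G. Gregory, *On the nonconsistency of maximum likelihood nonparametric density estimators*, in Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface, Springer, pp.295–298, 1981.
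14. W.F. Stout, *The Hartman-Wintner law of the iterated logarithm for martingales*, Ann. Math. Statist., 41, pp.2158–2160, 1970.
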